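# Score-Based Shortlists with Arbitrary Later Stages: An Axiomatic Study of Multi-Stage Multi-Winner Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Committees are often elected in stages: $m$ candidates are cut to a shortlist of $s$, from which $k$ winners are chosen. Gong et al. showed that repeating one score-based rule violates Committee Monotonicity, Candidate Monotonicity and Consistency for some stage sizes. We treat all sizes $m>s>k\ge1$ and assume scoring only in the first stage. That stage may use any non-constant committee scoring rule, its greedy version, or Monroe's rule. The later stages may be any function of the voters' rankings of the shortlist. We prove that Candidate Monotonicity fails whenever the later stages always return a single committee. Consistency fails whenever they are neutral or $k+s<m$. Committee Monotonicity fails unless an extra seat enlarges the shortlist by zero or one. Both size conditions are sharp. When every stage uses a non-constant committee scoring rule, we settle all three axioms for all stage sizes, and we determine the order of the probability of Candidate Monotonicity and Consistency violations under impartial culture for fixed $m$.

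## 1 Introduction

In multi-winner voting, $n$ voters rank $m$ candidates in order to fill $k$ seats. Prize juries, hiring panels and runoff elections often do this in several stages, each of which sees only the candidates that survived the previous one. It is natural to ask which axioms such a procedure can satisfy.

Gong et al. [6] proposed a framework for this question. Their main results, Theorems 2–4 of [6], concern a non-trivial score-based rule of sum type or maximum type that is used in each of $t\ge2$ stages. They state that the resulting rule violates Committee Monotonicity, Candidate Monotonicity and Consistency. The counter-examples use particular stage sizes. Different position scores in different stages, and rules such as greedy Chamberlin–Courant, are left as future work.

A designer might therefore hope to recover the axioms by choosing other sizes, or by following the shortlist with a rule of a different kind, such as a Condorcet method. In this paper we show how little these choices can achieve.

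### 1.1 Technique Contributions

We treat everything after the first stage as a black box, called a *continuation*, whose input is the list of rankings restricted to the shortlist. The first stage is a non-constant committee scoring rule, its greedy version, or Monroe's rule, with any tie-breaking. For all $m>s>k\ge1$ we prove the following.

- **Committee Monotonicity** fails for all continuations unless the shortlist for $k+1$ seats has size $s$ or $s+1$ (Theorem 2).
- **Candidate Monotonicity** fails for every continuation that always returns a single committee. More generally, in large elections where all rankings are about equally frequent, the axiom forces the set of winners within a shortlist to be independent of the votes (Theorem 4).
- **Consistency** fails for every neutral continuation, and for every continuation if $k+s<m$ (Theorem 5).

Theorem 1 shows that the conditions in these statements are needed.

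Now suppose that all stages use non-constant committee scoring rules, which may differ. We determine exactly which pairs of size vectors are committee monotone (Theorem 3). For each size vector with at least two stages, we give counter-examples to the other two axioms that work for all such rules at once and survive any tie-breaking (Corollary 1). These results contain Theorems 2–4 of [6]. For fixed $m$ and uniformly random votes, the two violations have probabilities $\Theta(1/\sqrt n)$ and $\Theta(1)$, respectively (Theorem 6).

The proofs use one operation, the *push*. It allows us to choose the shortlist without changing anything that the continuation sees.

### 1.2 Other Related Work

Smith [14] proved that single-winner scoring runoffs are not monotone, and Fishburn [5] found further classes of non-monotone procedures. For one winner, Smith [14] and Young [16] also tied Consistency to scoring rules. Narodytska and Walsh [10] and Shvydun [13] examined two-stage compositions of specific rules. Narodytska, Walsh and Xia [11] showed that a runoff between the winners of two different scoring rules is inconsistent. We know of no earlier impossibility for these axioms that leaves the later stages unrestricted.

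Committee scoring rules were introduced by Elkind et al. [3]. Faliszewski et al. [4] showed that the committee monotone ones are exactly the separable ones. Positive results for multi-stage rules are known in other models. Delemazure et al. [2] obtain a monotone runoff by using approval ballots in the first round. Aziz et al. [1] obtain Committee Monotonicity by letting the number of elimination stages vary with $k$.

Our push is a symmetrized form of McGarvey's construction [8]. The fact that all committee scoring rules respond to it like Borda parallels Saari's decomposition of profiles for single-winner positional rules [12]. Xia [15] earlier turned finite counter-examples into $\Omega(1/\sqrt n)$ bounds by stretching them into paths of length about $\sqrt n$, and we use this idea in Theorem 6.

## 2 Framework for Multi-Stage Voting with Arbitrary Later Stages

Let $C$ be a set of $m$ candidates. A *profile* $V$ on $C$ is a nonempty list of strict rankings of $C$, one per voter. We write $V+V'$ for concatenation and $V|_A$ for the voter-by-voter restriction to $A\subseteq C$. A *multi-winner rule* $R$ returns a nonempty family $R(V,k)$ of $k$-sets of candidates. It is *resolute* if this family is always a singleton. A *refinement* of $R$ returns a nonempty subfamily of $R(V,k)$, so refinements model all forms of tie-breaking.

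**Definition 1 (Multi-stage rules [6]).** Let $\mathcal R=(R_1,\dots,R_t)$ and $\vec v=(k_1,\dots,k_t)$, where $m=k_0>k_1>\dots>k_t\ge1$. A *trajectory* for $V$ is a sequence $C=S_0\supset\dots\supset S_t$ with $S_r\in R_r(V|_{S_{r-1}},k_r)$ for all $r$. The output $\mathcal R(V,\vec v)$ consists of the final sets of all trajectories.

**Definition 2 (Continuations).** Let $m>s>k\ge1$. A *continuation* $G$ assigns to each profile $P$ on an $s$-set $A\subset C$ a nonempty family $G(P)$ of $k$-subsets of $A$. The procedure $F=G\circ R$ with sizes $(m,s,k)$ is
$$F(V)=\bigcup_{A\in R(V,s)}G(V|_A).$$
We call $G$ *neutral* if $G(\pi P)=\pi G(P)$ for every permutation $\pi$ of $C$.

Every rule of Definition 1 with $t\ge2$ has this form, with $G$ consisting of stages $2,\dots,t$. A general continuation may also depend on the names of the candidates and on the order of the voters.

### 2.1 Score-Based Rules

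**Definition 3 (Committee scoring rules [3]).** For all $1\le k<m$, let $f^{m,k}$ be a real function on the $k$-subsets of $\{1,\dots,m\}$. Assume that it does not decrease when a position $i+1$ is replaced by an unoccupied position $i$. The score $\operatorname{sc}(S)$ of a committee $S$ is the sum, over all voters, of $f^{m,k}$ applied to the set of positions of $S$. The *committee scoring rule* returns the committees of maximum score. It is *rational* if no $f^{m,k}$ is constant.

The $(\beta,\vec\gamma)$-rules of [6] are the cases $f(I)=\sum_{i\in I}\gamma(i)$ and $f(I)=\gamma(\min I)$. For them, rationality has the same meaning as in [6]. Taking $\gamma(i)=m-i$ gives Borda in the first case and Chamberlin–Courant (CC) in the second. A *multi-stage scoring rule* is a tuple of $t\ge2$ rational committee scoring rules, not necessarily equal.

We also consider two other kinds of first stage.

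- The *greedy version* of a committee scoring rule starts from the empty set. In step $j$ it adds a candidate that maximizes the $f^{m,j}$-score of the enlarged set. Greedy CC [7] is an example.
- *Monroe's rule* [9] assigns every voter to a member of the committee, so that each of the $k$ members receives $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters. A voter assigned to her $i$-th ranked candidate contributes $m-i$. The score of a committee is the largest total over all such assignments, and the committees of maximum score win.

### 2.2 Axioms Related to Score-Based Rules

We state the axioms of [6] for fixed sizes. A candidate *wins* if she belongs to some returned committee.

**Definition 4 (Committee Monotonicity).** Let $F$ and $F'$ return committees of sizes $k$ and $k+1$. The pair $(F,F')$ is committee monotone if, for every $V$, (i) each $W\in F(V)$ is contained in some $W'\in F'(V)$, and (ii) each $W'\in F'(V)$ contains some $W\in F(V)$.

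**Definition 5 (Candidate Monotonicity).** $F$ is candidate monotone if a winning candidate still wins after she is shifted one position forward in one vote.

We also allow a resolute first stage to be followed by a *lottery*, that is, a continuation that returns a distribution over $k$-subsets of the shortlist. Candidate Monotonicity then means that a forward shift never lowers the candidate's probability of being elected.

**Definition 6 (Consistency).** $F$ is consistent if $F(V+V')=F(V)\cap F(V')$ whenever the intersection is nonempty.

## 3 Axiomatic Study for Score-Based Shortlists

We begin with procedures that satisfy the axioms. They mark the limits of the impossibility theorems that follow.

### 3.1 Preserving Axioms in Multi-Stages

**Theorem 1 (Continuations that preserve an axiom).** *Let $m>s>k\ge1$.*

*(a) Let $s'\in\{s,s+1\}$ and $m>s'>k+1$. Borda followed by selection according to a fixed priority order is committee monotone for the sizes $(m,s,k)$ and $(m,s',k+1)$.*

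*(b) A committee scoring rule, with ties broken by a fixed order of committees, is candidate monotone when followed by the uniform lottery.*

*(c) There is a neutral continuation $G$ that returns a single committee on every unanimous profile and makes $G\circ\mathrm{Borda}$ candidate monotone.*

*(d) If $k+s\ge m$, there is a resolute continuation $G$ such that $G\circ R$ is consistent for every committee scoring rule $R$.*

*Proof.* (a) Borda selects the candidates with the highest individual scores. Hence each winning $s$-set lies in a winning $s'$-set, and each winning $s'$-set contains a winning $s$-set. If $A\subseteq A'$ and $|A'\setminus A|\le1$, then the first $k$ members of $A$ in the priority order are among the first $k+1$ members of $A'$.

(b) A forward shift of $c$ weakly raises the scores of committees containing $c$ and weakly lowers all others. So a shortlisted candidate stays shortlisted and keeps probability $k/s$.

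(c) Say that $a$ *dominates* $b$ if all voters prefer $a$ to $b$. Let $G$ return all $k$-subsets of the shortlist that contain every shortlisted dominator of each of their members. Dominance is a partial order, so such sets exist. A shortlisted candidate lies in one exactly when she has fewer than $k$ shortlisted dominators.

A Borda shortlist contains all dominators of its members. Thus $c$ wins exactly when she lies in some Borda shortlist and has fewer than $k$ dominators in $C$. A forward shift of $c$ preserves both conditions.

(d) The inclusion graph between $s$-sets and $k$-sets is biregular, and $\binom ms\le\binom mk$. By Hall's theorem there is an injection $\phi$ from $s$-sets to $k$-sets with $\phi(A)\subset A$. Let $G$ return $\phi(A)$ on every profile on $A$. The rule $R$ is consistent because scores add, and an injection preserves intersections. ∎

### 3.2 Violating Axioms in Multi-Stages

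We first describe the construction behind all our counter-examples. For a profile $V$ with $n$ voters, the *tally* $N_V(\sigma)$ is the number of voters with ranking $\sigma$. Put
$$\operatorname{dev}(V)=\max_\sigma\left|N_V(\sigma)-n/m!\right|.$$

A *padding* of $V$ is obtained by appending equally many copies of every ranking. Padding does not change $\operatorname{dev}$ or any score difference of a committee scoring rule. A restriction of a padding is a padding of the restriction. Hence padding does not change the trajectories of a multi-stage scoring rule.

**Definition 7 (Pushes and plans).** To *push $a$ over $b$*, go through the $(m-1)!$ rankings in which $b$ is directly above $a$, in a fixed order. For each, choose one voter who holds it and swap $a$ and $b$ in that vote.

A *plan* $\Pi$ is a list of ordered pairs $(a,b)$ to be pushed. Let $B_\Pi(c)$ be the number of pairs with first entry $c$ minus the number with second entry $c$. The plan *targets* $A$ if

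1. no pair of $\Pi$ has both entries in $A$, and
2. $B_\Pi(a)>B_\Pi(b)$ for all $a\in A$ and $b\notin A$.

A push adds to the tally the vector $D_{ab}$ that is $1$ on rankings with $a$ directly above $b$, is $-1$ on rankings with $b$ directly above $a$, and is $0$ elsewhere. Note that $D_{ba}=-D_{ab}$. The push leaves $V|_A$ unchanged, voter by voter, unless both $a$ and $b$ lie in $A$. Any $p$ pushes can be carried out if every ranking is held by at least $p$ voters.

Write $h\Pi$ for $h$ copies of $\Pi$, and $D_\Pi$ for the sum of the vectors $D_{ab}$ over $\Pi$. We call $V$ *$\eta$-close to $h\Pi$* if
$$\left|N_V(\sigma)-n/m!-hD_\Pi(\sigma)\right|\le\eta\quad\text{for all }\sigma.$$

**Definition 8 (Steerable rules).** A rule $R$ is *steerable* if $R(V,|A|)=\{A\}$ whenever $\emptyset\ne A\subsetneq C$, a plan $\Pi$ targets $A$, and $V$ is $\eta$-close to $h\Pi$ with $h\ge(m+1)!\,(\eta+1)$.

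This is the only property of the first stage that we use. From now on, we scale each non-constant scoring function to have minimum $0$ and maximum $1$, unless stated otherwise.

**Lemma 1.** *For a rational committee scoring rule and $1\le s<m$, there is $\lambda\ge1$ such that pushing $a$ over $b$ changes the score of every $s$-set $S$ by $\lambda(\mathbf 1_S(a)-\mathbf 1_S(b))$.*

*Proof.* Swapping two members of $S$, or two non-members, does not change the set of positions of $S$. If $a\in S$ and $b\notin S$, the change is a sum of $(m-1)!$ nonnegative terms. By renaming candidates, this sum has the same value $\lambda$ for all such $(S,a,b)$. The remaining case follows from $D_{ba}=-D_{ab}$.

For every position set, each possible replacement of a position $i+1$ by an unoccupied position $i$ contributes at least one of these terms. A sequence of distinct such steps leads from the last $s$ positions to the first $s$ positions, and it raises $f^{m,s}$ from $0$ to $1$. Hence $\lambda\ge1$. ∎

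**Lemma 2.** *Rational committee scoring rules, their greedy versions, Monroe's rule, and all refinements of these rules are steerable.*

*Proof.* Take $A,\Pi,V,\eta,h$ as in Definition 8, and let $s=|A|$. For committees $S$ of any fixed size less than $m$, Lemma 1 gives
$$\operatorname{sc}(S)=\text{const}+\lambda h\sum_{a\in S}B_\Pi(a)+e_S,\qquad |e_S|\le m!\,\eta .$$
So if $B_\Pi$ has a larger sum over $S$ than over $S'$, and $|S|=|S'|$, then
$$\operatorname{sc}(S)-\operatorname{sc}(S')\ \ge\ h-2\,m!\,\eta\ \ge\ (m-1)\,m!\,\eta+(m+1)!\ >0. \tag{1}$$
The set $A$ uniquely maximizes this sum among $s$-sets, so it is the unique winner. For the greedy version, (1) shows that in each of the first $s$ steps, any remaining member of $A$ is a better addition than any non-member.

For Monroe's rule, write $\operatorname{Mon}$ and $\operatorname{CC}$ for the unscaled scores. Clearly $\operatorname{Mon}\le\operatorname{CC}$. The CC function has range of length $m-s\ge1$, so the lower bound (1) also applies to $\operatorname{CC}(A)-\operatorname{CC}(S)$ for $S\ne A$.

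Each $a\in A$ is the favorite member of $A$ in exactly $m!/s$ rankings. The vector $D_\Pi$ sums to zero over these rankings, because no pair of $\Pi$ lies inside $A$. Hence the number of voters whose favorite member is $a$ is within $m!\,\eta/s$ of $n/s$. Reassigning at most $m!\,\eta+s$ voters therefore gives an admissible assignment, at a cost of at most $m-1$ each. For $S\neq A$ we obtain
$$\operatorname{Mon}(A)\ge\operatorname{CC}(A)-(m-1)(m!\,\eta+s)>\operatorname{CC}(S)\ge\operatorname{Mon}(S).$$
Finally, a refinement keeps a unique winner. ∎

Call a profile $T$ *$h$-flexible* if $h\ge(m+1)!\,(2\operatorname{dev}(T)+1)$ and every ranking is held by at least $3mh$ voters. Every profile has an $h$-flexible padding for all large $h$. All plans below have at most $3m$ pairs, so $h$ copies of any of them can be carried out on such a $T$.

Let $F=G\circ R$ with $R$ steerable. Suppose that $\Pi$ targets an $s$-set $A$, and that $V$ arises from an $h$-flexible $T$ by carrying out $h\Pi$ in any order. Then $V$ is $\operatorname{dev}(T)$-close to $h\Pi$, and so
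$$R(V,s)=\{A\},\qquad V|_A=T|_A,\qquad F(V)=G(T|_A). \tag{2}$$

We will use the following *nesting plan* for sets $\emptyset\ne A\subseteq A'\subsetneq C$. Fix $z\notin A'$. Take the pair $(a,z)$ twice for each $a\in A$ and once for each $a\in A'\setminus A$. This plan targets both $A$ and $A'$.

**Lemma 3.** *In each of the following statements, the profile can be chosen independently of the rules.*

*(a) Let $\emptyset\ne A\subseteq A'\subsetneq C$, and let $P$ be a profile on $A'$. There is a profile $V$ on $C$ such that $V|_{A'}$ is a padding of $P$, and every steerable rule returns only $A$ for size $|A|$ and only $A'$ for size $|A'|$.*

*(b) Let $C=S_0\supsetneq\dots\supsetneq S_r\neq\emptyset$, and let $P$ be a profile on $S_r$. There is a profile $V$ on $C$ such that $V|_{S_r}$ is a padding of $P$, and this chain is the only trajectory of any $r$ rational committee scoring rules with these sizes.*

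*(c) Let $A,A'\subseteq C$, $c\in A\cap A'$ and $y\in A'\setminus A$, and let $P$ be a profile on $A$. There is a profile $T$ on $C$ such that $T|_A$ is a padding of $P$, and $c$ does not win in $T|_{A'}$ under any rational committee scoring rule with committee size less than $|A'|$.*

*Proof.* (a) Extend $P$ to $C$ arbitrarily, pad it to be $h$-flexible, and carry out $h$ copies of the nesting plan.

(b) Apply (a) with $A=A'=S_j$ inside the candidate set $S_{j-1}$, for $j=r,\dots,1$.

(c) Let $P$ have $p$ voters. Extend $P$ to $C$, pad it, and push $y$ over $c$ a total of $p+1$ times. The pushes do not affect the restriction to $A$. By treating the adjacent pair as a single item, we see that each push acts on the tally of the restriction to $A'$ as $(m-1)!/(|A'|-1)!$ pushes within $A'$.

Let $c\in S\subsetneq A'$ and $b\in A'\setminus S$. Before the pushes, replacing $c$ by $b$ changes the score of $S$ in the restriction to $A'$ by at least $-p$. By Lemma 1, each push increases this change by at least $1$. So $S$ is not optimal at the end. ∎

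We now turn to the three axioms.

**Theorem 2 (Committee Monotonicity fails unless the shortlist grows by zero or one).** *Let $F=G\circ R$ and $F'=G'\circ R'$ have sizes $(m,s,k)$ and $(m,s',k+1)$, where $R$ and $R'$ are steerable. If $s'\notin\{s,s+1\}$, then $(F,F')$ is not committee monotone.*

By Theorem 1(a), neither exceptional value of $s'$ can be removed.

*Proof.* Fix an $h$-flexible profile $T$.

- $s'<s$. Take an $s$-set $A$, a committee $W\in G(T|_A)$, and an $s'$-set $A'\subset A$ that misses a member of $W$. Obtain $V$ from $T$ by $h$ copies of the nesting plan for these two sets. By (2), $W\in F(V)$ and all committees of $F'(V)$ lie in $A'$. So condition (i) fails.
- $s'\ge s+2$. Take an $s'$-set $A'$, a committee $W'\in G'(T|_{A'})$, and an $s$-set $A\subset A'$ that misses two members of $W'$. Obtain $V$ in the same way. Then $W'\in F'(V)$ and all committees of $F(V)$ lie in $A$. Since $|W'\cap A|\le k-1$, condition (ii) fails. ∎

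When all stages use scoring rules, we have an exact answer.

**Theorem 3 (Committee Monotonicity of multi-stage scoring rules).** *Let $\mathcal R=(R_1,\dots,R_t)$ be a multi-stage scoring rule. Let $\vec v=(k_1,\dots,k_t)$ and $\vec v'=(k'_1,\dots,k'_t)$ be size vectors for $m$ candidates with $k'_t=k_t+1$. The pair $(\mathcal R(\cdot,\vec v),\mathcal R(\cdot,\vec v'))$ is committee monotone if and only if*

1. *$k_r=k'_r$ for all $r<t$, and*
2. *the pair $(R_t(\cdot,k_t),R_t(\cdot,k_t+1))$ is committee monotone on $k_{t-1}$ candidates.*

*If condition 1 fails, then in some profile a member of the unique winning committee for $\vec v$ belongs to no winning committee for $\vec v'$.*

For example, multi-stage Borda is committee monotone exactly when the intermediate sizes are kept fixed.

*Proof.* Suppose that condition 1 holds. Then both vectors produce the same sets $S_{t-1}$, so condition 2 is sufficient. It is also necessary, since Lemma 3(b) lifts any counter-example for $R_t$ through the first $t-1$ stages.

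Now suppose that the vectors first differ at an index $r<t$. By Lemma 3(b), a counter-example for stages $r,\dots,t$ lifts through the earlier stages. So we may assume $r=1$. Fix a $k_1$-set $A$ and $c\in A$. By Lemma 3(b), there is a profile $P$ on $A$ in which stages $2,\dots,t$ of $\vec v$ return a single committee, and this committee contains $c$.

- $k'_1<k_1$. Choose a $k'_1$-set $A'\subseteq A\setminus\{c\}$. Apply Lemma 3(a) to the nested sets $A'\subset A$ and the profile $P$. In the resulting profile, $c$ is elected under $\vec v$ and eliminated in stage 1 under $\vec v'$.
- $k'_1>k_1$. Choose a $k'_1$-set $A'\supset A$, and take $T$ from Lemma 3(c). Apply Lemma 3(a) to $A\subset A'$ and the profile $T|_{A'}$. In the resulting profile, $c$ is elected under $\vec v$ and eliminated in stage 2 under $\vec v'$. ∎

For Candidate Monotonicity, the idea is that forward shifts of one candidate can replace any of her rivals on the shortlist by any outsider.

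**Lemma 4.** *Let $F=G\circ R$ with $R$ steerable, and let $T$ be $h$-flexible. Let $A$ and $A'$ be $s$-sets with $A\setminus A'=\{x\}$ and $A'\setminus A=\{y\}$, and let $c\in A\cap A'$. There are profiles $V,V'$, obtained from $T$ by pushes, such that*
$$F(V)=G(T|_A),\qquad F(V')=G(T|_{A'}),$$
*and $V'$ arises from $V$ by $3h\,(m-1)!$ forward shifts of $c$.*

*Proof.* Let $Z=C\setminus(A\cup A')$. Let $\Pi_1$ contain $(x,y)$ once and $(c,z)$ twice for each $z\in Z$. Let $\Pi_2$ consist of $\Pi_1$ and three copies of $(c,x)$. The values of $B$ are as follows.

| | $x$ | $y$ | $z\in Z$ | $c$ | rest of $A\cap A'$ |
|---|---|---|---|---|---|
| $\Pi_1$ | $1$ | $-1$ | $-2$ | $\ge0$ | $0$ |
| $\Pi_2$ | $-2$ | $-1$ | $-2$ | $\ge3$ | $0$ |

No pair of $\Pi_1$ lies inside $A$, and no pair of $\Pi_2$ lies inside $A'$. Thus $\Pi_1$ targets $A$ and $\Pi_2$ targets $A'$. Obtain $V$ from $T$ by $h\Pi_1$, and obtain $V'$ from $V$ by $3h$ pushes of $c$ over $x$. The claim follows from (2). ∎

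Let $w(c,P)$ be $1$ if $c$ belongs to some committee of $G(P)$, and $0$ otherwise. If $G$ is a lottery, let $w(c,P)$ be the probability that $c$ is elected. Put $\varepsilon=1/(7m\cdot m!\,(m+1)!)$, and call an $n$-voter profile $T$ *balanced* if $\operatorname{dev}(T)\le\varepsilon n$.

**Theorem 4 (Candidate Monotonicity forces the later stages to ignore balanced profiles).** *Let $F=G\circ R$ with $R$ steerable. There is $n_0$, depending only on $m$, with the following property. If $F$ is candidate monotone on $n$-voter profiles for some $n\ge n_0$, then there are numbers $w_c$, $c\in C$, such that*
$$w(c,T|_A)=w_c$$
*for every balanced $n$-voter profile $T$, every $s$-set $A$, and every $c\in A$. Moreover:*

*(a) $G$ is not resolute.*

*(b) If $G$ returns families of committees and is neutral, then $w_c=1$ for all $c$.*

*(c) If $G$ is a lottery, then $w_c=k/s$ for all $c$.*

Part (a) needs no fairness or efficiency assumption on $G$. It rules out every deterministic way of choosing from the rankings of the shortlist, even a dictatorship. Theorem 1(b) shows that the probabilities in (c) can be attained. Theorem 1(c) shows that the conclusion does not extend to all unbalanced profiles.

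*Proof.* Call an $n$-voter profile $T$ *almost balanced* if $\operatorname{dev}(T)\le\varepsilon n+2$. Put $h=\lceil(m+1)!\,(2\varepsilon n+5)\rceil$. Since $\varepsilon\,(1+6m\,(m+1)!)<1/m!$, we can choose $n_0$ so that all $n\ge n_0$ satisfy
$$\varepsilon n\ge1\qquad\text{and}\qquad n/m!-\varepsilon n-2\ge3mh.$$
Then balanced profiles exist, and every almost balanced profile is $h$-flexible.

*Step 1: $w$ does not depend on the shortlist.* Let $T$ be almost balanced, and let $A,A',c$ be as in Lemma 4. Candidate Monotonicity along the shifts from $V$ to $V'$ gives $w(c,T|_A)\le w(c,T|_{A'})$. Exchanging the roles of $A$ and $A'$ gives equality. Any two $s$-sets containing $c$ are linked by single exchanges that keep $c$. So $w(c,T|_A)$ has the same value for all $A\ni c$. Denote it by $w_c(T)$.

*Step 2: $w$ does not depend on the profile.* Suppose that two almost balanced profiles differ by one adjacent swap in one vote. One of the swapped candidates, say $x$, is not $c$. Since $s<m$, some $s$-set contains $c$ but not $x$. The two profiles have the same restriction to this set, so they have the same value of $w_c$.

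Now let $T$ and $T'$ be balanced. Starting from $T$, repeatedly replace a vote whose ranking is more frequent than in $T'$ by a ranking that is less frequent than in $T'$. Every count stays between its values in $T$ and $T'$, and we end at a reordering of $T'$. Then exchange votes two at a time to reach $T'$.

This gives a sequence of balanced profiles in which consecutive profiles differ in at most two votes. Each step can be carried out by adjacent swaps within those votes, and all intermediate profiles are almost balanced. Hence $w_c(T)=w_c(T')$, which proves the main claim.

*Step 3: the consequences.* If $G$ is resolute or a lottery, then $\sum_{c\in A}w_c=k$ for every $s$-set $A$. Comparing sets that differ by one exchange shows that all $w_c$ are equal, so $w_c=k/s$. This proves (c). It also proves (a), because $0<k/s<1$.

For (b), renaming candidates preserves balance, so neutrality makes all $w_c$ equal. At least one of them is $1$. ∎

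For Consistency, we show that the pushes producing two different shortlists can partly cancel. What remains eliminates a candidate who was on both.

**Lemma 5.** *Let $F=G\circ R$ with $R$ steerable, and let $T,T'$ be $h$-flexible. Suppose that $W\in G(T|_A)\cap G(T'|_{A'})$ for two different $s$-sets $A,A'$. There are plans $\Pi,\Pi'$, depending only on $A,A',W$, with the following property. If $V$ arises from $T$ by $h\Pi$ and $V'$ arises from $T'$ by $h\Pi'$, then*
$$F(V)=G(T|_A),\qquad F(V')=G(T'|_{A'}),\qquad W\notin F(V+V').$$

*Proof.* Fix $c\in W\subseteq A\cap A'$. Let $X=A\setminus A'$, and fix $x_0\in X$ and $y\in A'\setminus A$. Put $Y=A'\setminus(A\cup\{y\})$ and $Z=C\setminus(A\cup A')$.

- The plan $\Pi$ contains $(y,c)$ once, $(x,y)$ three times for each $x\in X$, and $(x_0,z)$ twice for each $z\in Y\cup Z$.
- The plan $\Pi'$ contains $(y,x)$ three times for each $x\in X$, and $(y,z)$ once for each $z\in Z$.

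No pair of $\Pi$ lies inside $A$. We have $B_\Pi\ge-1$ on $A$ and $B_\Pi\le-2$ elsewhere, so $\Pi$ targets $A$. Likewise no pair of $\Pi'$ lies inside $A'$, and $B_{\Pi'}$ is nonnegative exactly on $A'$, so $\Pi'$ targets $A'$. The two equalities follow from (2).

In $D_\Pi+D_{\Pi'}$, the pairs $(x,y)$ and $(y,x)$ cancel. Let $\Pi''$ consist of the remaining pairs, and put $A''=(A\setminus\{c\})\cup\{y\}$. The first entries of $\Pi''$ lie in $A''$. Its second entries are exactly the members of $\{c\}\cup Y\cup Z=C\setminus A''$. So $\Pi''$ targets $A''$.

The profile $V+V'$ is $\eta$-close to $h\Pi''$ for $\eta=\operatorname{dev}(T)+\operatorname{dev}(T')$, and flexibility gives $h\ge(m+1)!\,(\eta+1)$. Therefore $R(V+V',s)=\{A''\}$. Since $c\notin A''$, we have $W\notin F(V+V')$. ∎

**Theorem 5 (Consistency fails for neutral continuations and for short shortlists).** *Let $F=G\circ R$ have sizes $(m,s,k)$, with $R$ steerable. If $G$ is neutral or $k+s<m$, then $F$ is not consistent.*

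Together with Theorem 1(d), this gives an exact threshold. A rational committee scoring rule has a continuation that makes the procedure consistent if and only if $k+s\ge m$, and no such continuation is neutral.

*Proof.* Fix an $h$-flexible profile $T$. It suffices to meet the hypothesis of Lemma 5.

Suppose that $G$ is neutral. Take any $s$-set $A$ and any $W\in G(T|_A)$. Let $\pi$ transpose a member of $A\setminus W$ with a candidate outside $A$. Then $T'=\pi T$ and $A'=\pi A$ are as required.

Suppose that $k+s<m$. Then $k<s<m-k$, so $\binom ms>\binom mk$. By the pigeonhole principle, two of the families $G(T|_A)$ share a committee, and we take $T'=T$. ∎

We now return to the setting in which every stage uses scores.

**Corollary 1 (Common counter-examples for all multi-stage scoring rules).** *For every $t\ge2$ and all sizes $m>k_1>\dots>k_t\ge1$, there are profiles with the following properties under every multi-stage scoring rule with these sizes.*

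*(a) A profile $V$ has a unique winning committee. After forward shifts of one of its members, that member belongs to no winning committee.*

*(b) Two profiles $V_1,V_2$ have the same unique winning committee, and it does not win in $V_1+V_2$.*

*Hence each of these rules, and each of its refinements, violates Candidate Monotonicity and Consistency at these sizes.*

*Proof.* Fix a $k_1$-set $A$. By Lemma 3(b), there is a profile $P$ on $A$ in which stages $2,\dots,t$ return a single committee $W$. Choose $c\in W$, $x\in A\setminus W$ and $y\notin A$. Let $\pi$ transpose $x$ and $y$, and put $A'=\pi A$. Take $T$ from Lemma 3(c) and pad it to be $h$-flexible.

Lemma 4 gives (a), and Lemma 5 with $T'=\pi T$ gives (b). None of these choices depends on the rules. ∎

### 3.3 Frequency of Violations in Multi-Stages

Under *impartial culture*, the $n$ votes are independent and uniformly random. Call a profile *vulnerable* if some winning candidate stops winning after one forward shift in one vote.

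**Theorem 6 (Probability of a violation).** *For every $m$ there are $\delta>0$ and $n_1$ such that the following hold under impartial culture, for all $n\ge n_1$ and all $F=G\circ R$ on $m$ candidates with $R$ steerable.*

*(a) Suppose that $G$ is resolute or, more generally, that with probability at least $1/2$ a random profile $T$ makes all families $G(T|_A)$ singletons. Then a random profile is vulnerable with probability at least $\delta/\sqrt n$.*

*(b) If $G$ is neutral or $k+s<m$, then two independent $n$-voter profiles violate Consistency with probability at least $\delta$.*

*For every fixed multi-stage scoring rule and fixed sizes, the probability of a vulnerable profile is $\Theta(1/\sqrt n)$.*

*Proof.* In the proofs of (a) and (b), all constants depend only on $m$. Let $T$ be a random profile, and let $\mathcal E$ be the event $\operatorname{dev}(T)\le2\sqrt n$. Since $\mathbb E\sum_\sigma(N_T(\sigma)-n/m!)^2\le n$, Markov's inequality gives $\Pr[\mathcal E]\ge3/4$. Put $h=\lceil(m+1)!\,(4\sqrt n+1)\rceil$. For large $n$, every profile in $\mathcal E$ is $h$-flexible.

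Fix a sequence of at most $3mh$ pushes. It consists of $O(\sqrt n)$ swaps. On $\mathcal E$, carry these out, each time choosing the voter uniformly among those who hold the required ranking. Let $V_j$ be the profile after $j$ swaps. We claim that, for some constant $\Lambda$ and every profile $V$,
$$\Pr[\mathcal E\text{ and }V_j=V]\le\Lambda\Pr[T=V]. \tag{3}$$

Indeed, $N_{V_j}=N_T+d_j$ for a fixed vector $d_j$. Both probabilities in (3) are unchanged when the votes of $V$ are reordered. So their ratio is either $0$ or $p(N_V-d_j)/p(N_V)$, where $p$ is the multinomial law of the tally. Moving one voter from $\sigma$ to $\tau$ multiplies $p$ by $N(\sigma)/(N(\tau)+1)$. All counts stay within $O(\sqrt n)$ of $n/m!$, so this factor is $1+O(1/\sqrt n)$. There are $O(\sqrt n)$ factors, which proves (3).

(a) With probability at least $1/4$, the event $\mathcal E$ holds and all families $G(T|_A)$ are singletons. For each such $T$, some triple $(A,A',c)$ as in Lemma 4 satisfies
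$$w(c,T|_A)=1\qquad\text{and}\qquad w(c,T|_{A'})=0.$$
Otherwise $w(c,T|_A)$ would not depend on $A$, and Step 3 in the proof of Theorem 4 would give the impossible value $k/s$. The number of triples is bounded in terms of $m$. So for one fixed triple, these equalities and $\mathcal E$ hold together with probability at least a constant $\delta_1>0$.

Carry out the pushes of Lemma 4 for this triple. The last $L=3h\,(m-1)!$ swaps are forward shifts of $c$. On the event just described, $c$ wins before these shifts and does not win after them. So one of the $L$ profiles that precede a shift is vulnerable. By (3) and the union bound,
$$\delta_1\le L\,\Lambda\,\Pr[T\text{ is vulnerable}].$$
Since $L=O(\sqrt n)$, part (a) follows.

(b) Put $q=\frac34\binom sk^{-1}$. Call $(A,W)$ *likely* if $\Pr[\mathcal E\text{ and }W\in G(T|_A)]\ge q$. Every $s$-set $A$ occurs in a likely pair.

Some $W$ forms likely pairs with two different sets $A,A'$. If $k+s<m$, this follows from the pigeonhole principle. If $G$ is neutral, it follows from the transposition used for Theorem 5, because both $\mathcal E$ and the distribution are invariant under renaming.

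Draw $T$ and $T'$ independently, and carry out $h$ copies of the plans of Lemma 5 with independent random choices. With probability at least $q^2$, both $T$ and $T'$ lie in $\mathcal E$ and the resulting pair violates Consistency. Applying (3) to each profile shows that two independent random profiles violate Consistency with probability at least $q^2/\Lambda^2$.

For the last statement, fix a stage $r$, a set of $k_{r-1}$ candidates, and two different $k_r$-subsets of it. Their score difference is a sum of $n$ independent, identically distributed, bounded random variables. These variables are non-constant by Lemma 1. By the Berry–Esseen theorem, the sum lies in $[-2,2]$ with probability $O(1/\sqrt n)$.

Outside the union of these finitely many events, no stage has a tie on any set of candidates, and no change to a single vote affects any stage. This gives the upper bound. It also verifies the hypothesis of (a) for large $n$, which gives the lower bound. ∎

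## 4 Discussion on Voting Rules Selection

Once a steerable first stage has made a shortlist and the rankings have been restricted to it, the choice of later rules offers little help. A designer who requires Candidate Monotonicity must accept ties or randomization. One who requires Consistency must give up neutrality and keep at least $m-k$ candidates on the shortlist. Committee Monotonicity is easier to obtain: it suffices to fix the intermediate sizes and use a committee monotone last stage.

Another way out is to pass more information to the later stages. If both cuts use the Borda scores computed on all of $C$, the procedure is single-stage Borda and satisfies all three axioms.

Our results have limits. They do not cover approval ballots, shortlists whose size depends on the votes, or first stages that are not steerable. For irresolute continuations, Theorem 4 gives only a necessary condition. The number of voters in our constructions grows at least factorially with $m$, and the constant $\delta$ of Theorem 6 is correspondingly small. Finding the smallest counter-examples for specific first stages, and the true dependence of the probabilities on $m$, remains open.
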